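\documentclass[pre,a4paper,onecolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tr}{\mathrm{Tr}\,}

\begin{document}

\title{How close can products and powers of isotropic random matrices be at finite size?}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In the limit of infinite size $N$, a product of $n$ independent matrices from an isotropic unitary ensemble (IUE) and the $n$-th power of one of them share their eigenvalue density. We determine how small the difference can be at finite $N$. Fix $n\ge2$, and consider ensembles whose squared singular values have a non-degenerate spread and are at most a large constant times their average $m$. If the $p$-th moment of $\log^+m$ is bounded by a large constant, the least possible Kolmogorov distance between the two mean radial distributions is, for large $N$, of order $N^{-p/(2p-2)}$ for $p>1$, equal to $\exp(-\Theta(\sqrt N))$ for $p=1$, and zero for $p<1$. The value zero is attained by a self-averaging ensemble. We also show that in every dimension a complex Girko-Ginibre matrix, multiplied by a suitable heavy-tailed number correlated with it, satisfies the relation for the mean density exactly, for all $n$ at once.
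\end{abstract}

\maketitle

\section*{Introduction}

The eigenvalues of a large isotropic random matrix fill a ring, with a density that free probability computes from the singular values \cite{hl,gkz}. Burda, Nowak and Swiech \cite{bns} deduced from this that a product of $n$ independent isotropic matrices and the $n$-th power of a single one have the same limiting density. They stressed that the two distributions differ at finite size $N$, and they observed numerically that the product is closer to the limit. In this note we prove a lower bound on the difference for ensembles with a sharp outer edge, and we construct ensembles that attain it up to a constant. The best possible accuracy is decided by the tail of the overall scale of the matrix. If a heavy enough tail is allowed, the difference can vanish at finite $N$.

The quantitative results known to us concern special ensembles. Akemann and Burda \cite{ab} compared the edge profiles of products and powers of Girko-Ginibre matrices, and remarked that no finite size formula was available in the general isotropic case. Jalowy \cite{ja} proved that the mean radial distribution of a Girko-Ginibre product is at distance of order $(nN)^{-1/2}$ from its limit, and obtained bulk estimates for matrices with independent entries. For general isotropic matrices, Kieburg and K\"osters \cite{kk1} related the joint densities of eigenvalues and singular values, and Reddy \cite{re} treated $n\to\infty$ at fixed $N$. We know of no earlier lower bound that is uniform over isotropic ensembles, and of no earlier exact example other than multiples of unitary matrices.

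We first express both spectra through the same $N$ random variables and state the results. Next we derive the lower bound, together with a procedure that turns an approximate relation into an exact one. We then give three families of examples and compute the optimal finite size effects. Known facts and a concentration estimate are collected in two appendices.

\section*{Isotropic random matrices}

As in \cite{bns}, an $N\times N$ matrix from an IUE has the form $x=hu$, where $u$ is Haar unitary and independent of the random matrix $h$. Throughout, $h$ is positive definite. We write $X_n=x_1\cdots x_n$ for a product of independent copies, and $F_x(r)$ for the expected fraction of eigenvalues of $x$ in the disc of radius $r$ about the origin. We study
\be
D_n=\sup_{r>0}\,|F_{X_n}(r)-F_{x^n}(r)| \ .
\ee
The mean eigenvalue distributions of $X_n$ and $x^n$ are circularly symmetric, so they coincide exactly when $D_n=0$. Conditioning $h$ on an event of probability $1-\alpha$ changes $D_n$ by at most $(n+1)\alpha$.

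Let $A=x^\dagger x=u^\dagger h^2u$, and let $A_{[k]}$ be its upper left $k\times k$ block. We call
\be
\eta_k=\log\frac{\det A_{[k]}}{\det A_{[k-1]}}\ ,\qquad k=1,\dots,N,
\ee
the pivots of $x$. They lie between the extreme eigenvalues of $\log h^2$. Multiplying $h^2$ by a number $e^\sigma$ adds $\sigma$ to each of them. A bar will denote the arithmetic mean of $n$ independent copies of a random variable. For every $N$ one has (see Appendix A)
\be
\label{piv}
F_{x^n}(e^{ns/2})=\frac1N\sum_k\Prob(\eta_k\le s)\ ,\qquad
F_{X_n}(e^{ns/2})=\frac1N\sum_k\Prob(\bar\eta_k\le s)\ .
\ee

A mean of $n\ge2$ numbers is the average of the means of all pairs. Hence, if $\phi\ge0$ is convex, $\E\phi(Y)<\infty$ and $Y'$ is an independent copy of $Y$, then
\be
\label{jensen}
\E\phi(Y)-\E\phi(\bar Y)\ge\E J_\phi(Y,Y')\ ,\qquad
J_\phi(y,y')=\frac{\phi(y)+\phi(y')}2-\phi\Big(\frac{y+y'}2\Big)\ge0\ .
\ee
On the logarithmic scale the product is therefore more concentrated than the power. This is a relative of the inequality of Dedieu and Shub \cite{ds}.

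In particular, suppose that $\E\log^+\|x\|<\infty$ and $D_n=0$ for some $n\ge2$. With $\phi(y)=\log(1+e^y)$, equations (\ref{piv}) and (\ref{jensen}) force $\eta_1=\log A_{11}$ to be constant, so $x$ is a fixed multiple of $u$. Apart from this trivial case, the assertion of \cite{bns} that the two distributions differ at finite $N$ is thus correct whenever the logarithmic moment is finite.

The scale and the relative spread of the singular values are measured by the random variables
\be
m=\frac1N\Tr h^2\ ,\qquad v=\frac{1}{Nm^2}\Tr h^4-1\ .
\ee
We call an ensemble \emph{$K$-regular} if
\be
\label{reg}
\|h^2\|\le Km\ \ \mbox{almost surely}\ ,\qquad
\Prob\big(K^{-1}\le m\le K,\ v\ge K^{-1}\big)\ge K^{-1}\ .
\ee
The first condition gives the ring a sharp outer edge, and the second keeps it from collapsing to a circle. The joint law of the singular values is otherwise arbitrary. The Girko-Ginibre and truncated unitary ensembles considered in \cite{bns} are regular after removing an event of exponentially small probability.

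\section*{Main result}

The main result consists of a lower bound and a matching example.

\medskip\noindent
{\bf (I)} \emph{For $n\ge2$ and $K\ge2$ there is a constant $C=C(n,K)$ such that every $K$-regular ensemble of size $N\ge C$ satisfies}
\be
\label{lower}
D_n+\Prob(\log m>L)\ \ge\ \frac1{C\,L\sqrt N}\qquad\mbox{for all }L\ge1\ .
\ee

\noindent
{\bf (II)} \emph{There is an absolute constant $K_0$, and for each $n\ge2$ a constant $C=C(n)$, such that for every $N\ge C$ some $K_0$-regular ensemble satisfies}
\be
\label{upper}
D_n=0\ ,\qquad \Prob(\log m>L)\le\frac C{L\sqrt N}\quad\mbox{for all }L\ge6\ .
\ee
\emph{These ensembles are self-averaging: the empirical distribution of their singular values converges in probability to a compactly supported law that is not a point mass.}

\medskip
Together they give the optimal accuracy under every moment assumption.

\medskip\noindent
{\bf (III)} \emph{Fix $n\ge2$, $K\ge K_0$ and $0<p\le\infty$. Let $D^*$ be the infimum of $D_n$ over $K$-regular ensembles of size $N$ with $\|\log^+m\|_{L^p}\le K$. For large $N$,}
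\be
\label{rates}
D^*=\left\{\begin{array}{ll}
\Theta\big(N^{-1/2}\big) & \mbox{for } p=\infty,\\[2pt]
\Theta\big(N^{-p/(2p-2)}\big)\quad & \mbox{for } 1<p<\infty,\\[2pt]
\exp\big(-\Theta(\sqrt N)\big) & \mbox{for } p=1,\\[2pt]
0 & \mbox{for } 0<p<1,
\end{array}\right.
\ee
\emph{with constants depending on $n$, $K$ and $p$. In the last case the infimum is attained.}

\medskip
Exact ensembles are not rare, as two further results show.

\medskip\noindent
{\bf (IV)} \emph{Fix $n\ge2$, and let $x=hu$ with $h=h_N$ deterministic and $\|h\|$, $\|h^{-1}\|$ bounded uniformly in $N$. For all large $N$ there is an IUE matrix with $D_n=0$ that equals $e^{\sigma/2}x$ with probability tending to one, where the real random variable $\sigma$ tends to zero in probability.}

\medskip\noindent
{\bf (V)} \emph{Fix $N$, and suppose that the eigenvalues of $\log h^2$ have a joint density and finite third moments. Put $\mu_k=\E\eta_k$. For every sufficiently large $c$ one can couple a real random variable $\sigma$ to $h$ so that the IUE matrix $e^{\sigma/2}hu$ has $D_n=0$ for all $n$. Its products and powers have the radial distribution function}
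\be
\label{arctan}
F(r)=\frac12+\frac1{\pi N}\sum_{k=1}^N\arctan\frac{(2/n)\log r-\mu_k}{c}\ .
\ee

Statement (V) covers complex Girko-Ginibre matrices. The width $c$ depends on the ensemble and on $N$, and no self-averaging is claimed there.

\section*{Derivation}

We first prove (I). In this proof $N$ is large, and all constants depend only on $n$ and $K$.

If $\Prob(\log m>L)\ge1/(2K)$ there is nothing to prove. Otherwise we condition on $\log m\le L$. This gives a $2K$-regular ensemble and increases $D_n$ by at most $(n+1)\Prob(\log m>L)$. After renaming $K$, it suffices to show that
\be
\label{goal}
\delta:=LD_n+N^{-3/5}\ \ge\ \frac1{C\sqrt N}
\ee
for $K$-regular ensembles in which $\log m\le L$ almost surely. We may assume that $\delta$ is small.

We need the pivots that form the outer edge. Put $Y_k=\log A_{kk}$ and $\kappa=k/N$. Appendix B provides $\kappa_0>0$ such that, for each fixed $h$ with $\|h^2\|\le Km$, the following hold outside an event of probability $e^{-N^{1/6}}$:
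\begin{align}
Y_k&=\log m+O(N^{-2/5})&&\mbox{for all }k,\label{e1}\\
\eta_k&=Y_k-v\kappa+O(\kappa^{3/2}+N^{-3/5})&&\mbox{for }\kappa\le\kappa_0,\label{e2}\\
\eta_k&\le Y_k-\kappa/C+CN^{-3/5}&&\mbox{for all }k,\mbox{ if }v\ge1/(2K).\label{e3}
\end{align}

\emph{A small $\delta$ forces $m$ and $v$ to concentrate.}
Take $\phi(y)=\log(1+e^y)$. All pivots are at most $L+\log K$. Integrating the difference of the two functions in (\ref{piv}) against $\phi'$ and using (\ref{jensen}), we get
\be
\frac1N\sum_k\E J_\phi(\eta_k,\eta_k')\le\phi(L+\log K)\,D_n\le C\delta\ ,
\ee
where the primes refer to an independent copy $h'u'$. By (\ref{reg}) we can fix a value $h'=h_0$, with $\|h_0^2\|\le Km_0$, $K^{-1}\le m_0\le K$ and $v_0\ge K^{-1}$, for which the conditional expectation is still at most $C\delta$. Set
\be
\rho=\min\big(1,\ |\log(m/m_0)|+|v-v_0|\big)\ .
\ee

Consider any $h$ with $\rho\ge N^{-1/10}$, and let $\lambda=\theta\rho^2$ with a small constant $\theta$. The modulus of the affine function $\log(m/m_0)-(v-v_0)\kappa$ has its maximum on $[0,\lambda]$ at an endpoint, and this maximum is at least $\lambda\rho/4$. On the adjacent quarter of the interval the modulus is at least $\lambda\rho/8$. The errors in (\ref{e1}) and (\ref{e2}) are $O(\sqrt\theta\,\lambda\rho+N^{-2/5})$ there, and $\lambda\rho\ge\theta N^{-3/10}$. So, with probability at least $1/2$, we have $|\eta_k-\eta_k'|\ge\lambda\rho/16$ and $|\eta_k'|\le C$ for at least $\lambda N/5$ indices $k$.

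The function $J_\phi(y,y')$ increases as $y$ moves away from $y'$, and $\phi''>0$. Hence $J_\phi\ge\min(1,(y-y')^2)/C$ for bounded $y'$. Given such an $h$, the expectation of $N^{-1}\sum_kJ_\phi(\eta_k,\eta_k')$ is therefore at least $\lambda^3\rho^2/C\ge\rho^8/C'$. Since $N^{-8/10}\le\delta$, it follows that
\be
\label{rho}
\E\rho^8\le C\delta\ .
\ee

We condition once more, on the event $\rho\le1/(2K)$, whose complement has probability at most $C\delta$. From now on $D_n\le C\delta$, $|\log m|\le C$ and $1/(2K)\le v\le K$, and (\ref{rho}) still holds. Let $Y=Y_1$, let $s_0$ be a median of $Y$, and put $Z=(Y-s_0)_+$. By (\ref{e1}) and (\ref{rho}) we have $|s_0-\log m_0|\le C\delta^{1/8}$. As $Y\le C$, this gives
\be
\label{Z}
Z\le C\ ,\qquad \E Z^8\le C\delta\ .
\ee

\emph{Counting eigenvalues near the edge.}
Fix $h_1,\dots,h_n$ and average (\ref{e2}) and (\ref{e3}) over the copies. Outside an event of probability $ne^{-N^{1/6}}$ we obtain
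\be
\Delta_-(\kappa)\le\bar Y_k-\bar\eta_k\le\Delta_+(\kappa)\ ,
\ee
with functions $\Delta_\pm$ that do not depend on the unitary factors. Both equal $\bar v\kappa+O(\kappa^{3/2}+N^{-3/5})$ for $\kappa\le\kappa_0$, and both are at least $\kappa/C-CN^{-3/5}$ everywhere. We take $\Delta_+=\infty$ for $\kappa>\kappa_0$. For either sign and every real $y$,
\be
\frac1N\#\{k:\Delta_\pm(\kappa)<y\}=\frac{y_+}{\bar v}+O\big(y_+^{3/2}+N^{-3/5}\big)\ .
\ee
This is trivial when $y$ exceeds a small constant. Otherwise only $\kappa\le C(y_++N^{-3/5})\le\kappa_0$ can contribute, and the expansion applies.

Given the $h_i$, every $\bar Y_k$ has the law of $\bar Y$. Moreover $|1/\bar v-1/v_0|\le C\bar\rho$, and $(\bar Y-s)_+\le\bar Z$ for $s\ge s_0$. For such $s$ we conclude that
\be
\label{count}
\frac1N\sum_k\Prob(\bar\eta_k>s)=\frac{\E(\bar Y-s)_+}{v_0}
+O\big(\E[\bar Z^{3/2}+\bar Z\bar\rho]+N^{-3/5}\big)\ .
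\ee
The same holds without bars. For every $\alpha>0$, Young's inequality gives
\be
\bar Z^{3/2}+\bar Z\bar\rho\le\alpha\bar Z^{8/7}+C_\alpha(\bar Z^8+\bar\rho^8)\ ,
\ee
and by convexity the expectation on the right only grows when the bars are removed. We subtract the two versions of (\ref{count}) and use (\ref{piv}), (\ref{rho}) and (\ref{Z}). The result is
\be
\label{U}
U:=\sup_{s\ge s_0}\big[\E(Y-s)_+-\E(\bar Y-s)_+\big]\le C\alpha\,\E Z^{8/7}+C_\alpha\delta\ .
\ee

\emph{Absorbing the error.}
Apply (\ref{jensen}) to $\phi=(\,\cdot-s)_+$ with $s=s_0+y/2$ and $y>0$. If one of $Y,Y'$ exceeds $s_0+y$ and the other is at most $s_0$, then $J_\phi\ge y/4$. This event has probability at least $\Prob(Z>y)$, so
\be
\label{weak}
\Prob(Z>y)\le 4U/y\ .
\ee
As $Z$ is bounded, integration gives $\E Z^{8/7}\le CU$. Choosing $\alpha$ small in (\ref{U}), we obtain $U\le C\delta$.

On the other hand, $Y$ must fluctuate. Given $h$, the variable $A_{11}/m-1$ is distributed as $\sum a_iE_i/\sum E_i$, where the $E_i$ are independent standard exponentials and the $a_i$ are the eigenvalues of $h^2/m-1$. Here $\sum a_i=0$, $\sum a_i^2=Nv$ and $|a_i|\le K$. By Lyapunov's central limit theorem, $\sqrt{N/v}\,(Y-\log m)$ is asymptotically standard normal, uniformly in $h$. So for a large constant $C_1$, every interval of length $y=1/(C_1\sqrt N)$ contains $Y$ with probability at most $1/4$. For this $y$ we have $\Prob(Z>y)\ge1/4$, and (\ref{weak}) gives $U\ge y/16$. This proves (\ref{goal}), and with it (I).

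\medskip
\emph{Fourier estimates.}
We now turn to the construction of exact ensembles. Let
\be
\omega_c(s)=\frac{c}{\pi(c^2+s^2)}
\ee
be the Cauchy density of width $c$. Fourier transforms $b(t)=\int e^{its}\,\check b(ds)$ of real measures will be regarded as functions on $t\ge0$, with one-sided derivatives at $0$.

Suppose that $b(0)$ is real and that $b,b',b''$ are continuous and $O((1+t)^{-2})$. Then $\pi\check b(s)={\rm Re}\int_0^\infty e^{-its}b(t)\,dt$. Two integrations by parts give $\pi s^2|\check b(s)|\le|b'(0)|+\int|b''|\le2\int|b''|$, because the boundary term $b(0)/(is)$ is imaginary. Hence
\be
\label{four}
|\check b|\le\Big(c\int_0^\infty|b|+\frac2c\int_0^\infty|b''|\Big)\,\omega_c\qquad\mbox{for every }c>0\ .
\ee

On transforms of class $C^2[0,\infty)$ we use a strong norm, which requires $\check b$ to have a density, and a weak one:
\be
\|b\|=\sup\frac{|\check b|}{\omega_1}+\sup|b''|\ ,\qquad
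\langle b\rangle=\sup\frac{|\check b|*\omega_1}{\omega_1}+\sup|b''|\ .
\ee
Both control $\sup|b|$, and hence $\sup|b'|$. The dilations $t\to n^{\pm1}t$ are bounded in both. Since $\omega_1*\omega_1\le2\omega_1$,
\be
\label{alg}
\langle b\rangle\le2\|b\|\ ,\qquad
\langle b_1b_2\rangle\le C\langle b_1\rangle\langle b_2\rangle\ ,\qquad
\|b_1b_2\|\le C\langle b_1\rangle\|b_2\|\ .
\ee
Applying (\ref{four}) to $b$ and to $e^{-t}b$, we also get
\be
\label{crit}
\|b\|\le C\max_{i\le2}\sup\,(1+t)^2|b^{(i)}|\ ,\qquad\qquad
\langle b\rangle\le C\max_{i\le2}\sup|b^{(i)}|\quad\mbox{if }\check b\ge0\ .
\ee

\emph{Correcting an ensemble.}
For a given IUE and $n\ge2$ put
\be
g_k(t)=\E e^{it\eta_k}\ ,\qquad f_j=\frac1N\sum_kg_k^{\,j}\ ,\qquad d(t)=f_n(t/n)-f_1(t)\ .
\ee
We call $d$ the defect of the family $(g_k)$. By (\ref{piv}), $\check d$ is the logarithmic radial distribution of the product minus that of the power. Assume that $g_k\in C^3[0,\infty)$ and that, for some $B$ and $\delta>0$,
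\begin{gather}
|g_k^{(i)}|\le B\quad(i\le3)\ ,\qquad
\|f_j\|\le B\ ,\quad |f_j^{(i)}(t)|\le\frac B{1+t}\quad(i\le2,\ 1\le j\le n)\ ,\label{H1}\\
\langle d\rangle\le\delta\ ,\qquad \check d\ge-\delta\,\omega_1\ .\label{H2}
\end{gather}
The last condition is one-sided, so $\check d$ may have narrow positive peaks of height of order one.

\medskip\noindent
{\bf Correction lemma.} \emph{If $\delta\le\delta_0(n,B)$, one can choose $\epsilon\le C\delta$, an event of probability $e^{-\epsilon}$ and a real random variable $\sigma$, jointly independent of $x$, with the following property. If $h^2$ is replaced by $e^\sigma h^2$ on the event, and by the scalar matrix $e^\sigma$ off it, the new ensemble has $D_n=0$. Moreover, with $C=C(n,B)$,}
\be
\label{tail}
\Prob(|\sigma|>L)\le C\delta\,(L^{-1}+L^{-2})\qquad\mbox{for all }L>0\ .
\ee

The new pivots will have characteristic functions $qg_k+w$, where $\check q$ and $\check w$ are the distributions of $\sigma$ on and off the event. We have to make the defect vanish while keeping both measures positive. We first insert a strictly positive $\check w$ without changing the defect to first order, and then use it to absorb the defect.

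Define
\be
W(t)=e^{-t}f_1(t)f_1(nt)\ ,\qquad
\chi(t)=ne^{-t}f_1(t)f_{n-1}(t)-e^{-nt}f_1(n^2t)\ ,
\ee
so that
\be
\label{cancel}
nf_{n-1}(t)W(t)-W(nt)=\chi(t)f_1(nt)\ .
\ee
Since $|1-f_1(t)f_1(nt)|\le Ct$, the corresponding probability measure gives mass at least $1/2$ to an interval $[-C,C]$. Therefore $\check W\ge\omega_1/C$.

We have $\chi(0)=n-1$, and $\chi'(0)=0$ because $f_j'(0)=jf_1'(0)$. The series
\be
\psi(t)=-1+\sum_{j\ge1}n^{j-1}\big[\chi(t/n^j)-\chi(0)\big]
\ee
therefore converges, with $\psi'(0)=0$, $|\psi''|\le C$ and $\psi(nt)=n\psi(t)+\chi(t)$. For $\delta\le\epsilon\le1$ and a constant $a$ put
\be
\label{q}
q(t)=e^{\epsilon(\psi(t)-at)}\ ,\qquad\mbox{so that}\qquad q(nt)=q(t)^ne^{\epsilon\chi(t)}\ .
\ee

Let us check that $\check q\ge0$ for large $a$. Three integrations by parts, with $\chi'(0)=0$, give $|\check\chi(s)|\le C(1+|s|)^{-3}$. The $j$-th term of the series equals $\int(e^{its}-1)\,n^{2j-1}\check\chi(n^js)\,ds$, and
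\be
\sum_{j\ge1}n^{2j-1}|\check\chi(n^js)|\le\frac C{s^2}\ ,\qquad\quad
-t=\int(\cos ts-1)\frac{ds}{\pi s^2}\ .
\ee
For a large constant $a$, the continuous function $e^{\epsilon+\epsilon t}q(t)$ is thus a limit of L\'evy-Khinchine exponentials with non-negative L\'evy measures. So it is a characteristic function. Consequently $\check q$ is positive with mass $e^{-\epsilon}$, and $|q|\le e^{-\epsilon t}$. This bound and $|\psi'|\le Ct$ show that $q'$ and $q''$ are bounded uniformly in $\epsilon$. By (\ref{crit}), $\langle q\rangle\le C$, and likewise $\langle g_k\rangle\le C$.

Let $\varphi_k=qg_k+\epsilon'W$ with $\epsilon'=1-e^{-\epsilon}$, and let $d_1$ be the defect of $(\varphi_k)$. By (\ref{q}),
\be
d_1(nt)-q^nd(nt)=-q^n(e^{\epsilon\chi}-1)f_1(nt)
+\epsilon'\big[nq^{n-1}f_{n-1}W-W(nt)\big]
+\sum_{j=2}^n\binom nj q^{n-j}f_{n-j}(\epsilon'W)^j ,
\ee
where omitted arguments equal $t$. Together with their first two derivatives, $\chi$ and $W$ are $O(e^{-t})$, and $q-1$ is $O(\epsilon(1+t)^2)$. The terms of first order in $\epsilon$ cancel by (\ref{cancel}). So by (\ref{crit}) the right hand side has strong norm $O(\epsilon^2)$. Since $\check q\ge0$, we obtain from (\ref{H1}) and (\ref{H2})
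\be
\label{d1}
\langle d_1\rangle\le C(\delta+\epsilon^2)\ ,\qquad \|d_1\|\le C\ ,\qquad
\check d_1\ge-C(\delta+\epsilon^2)\,\omega_1\ .
\ee
Also $d_1(0)=d_1'(0)=0$, because $\varphi_k(0)=1$.

Let $\mathcal Z$ be the real Banach space of transforms $z$ with $\|z\|<\infty$ and $z(0)=z'(0)=0$. The family $(\varphi_k+d_1+z)$ has zero defect exactly when
\be
\label{fix}
z=\mathcal N(d_1+z)\ ,\qquad
\mathcal N(b)(t)=\frac1N\sum_k\big[(\varphi_k+b)^n-\varphi_k^n\big](t/n)\ .
\ee
The map $\mathcal N$ sends $\mathcal Z$ into itself. Put $P=q^{n-1}f_{n-1}$ and $\mathcal Kz(t)=nP(t/n)z(t/n)$. Then $\|P\|\le C$ and $\|N^{-1}\sum_k\varphi_k^{n-1}-P\|\le C\epsilon$.

Expanding the powers and using (\ref{alg}) and (\ref{d1}) gives two estimates. First, $\|\mathcal N(d_1)\|\le C\langle d_1\rangle$. Here the strong norm is put on the coefficient in the linear term, and on one factor $d_1$ in the higher terms. Second, the map $z\mapsto\mathcal N(d_1+z)-\mathcal Kz$ has Lipschitz constant $C\epsilon$ on the ball $\|z\|\le\epsilon$.

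We invert $1-\mathcal K$ by a scaling argument familiar from the contraction method for distributional equations \cite{ro}. The operator $\mathcal K$ is bounded on $\mathcal Z$, and
\be
\mathcal K^jz(t)=n^jz(t/n^j)\prod_{l=1}^jP(t/n^l)\ .
\ee
For $i\le2$, the $i$-th derivative of $n^jz(t/n^j)$ is at most $n^{-j}\|z\|\,t^{2-i}$. Each of the first four factors $P$ is $O(1/(1+t))$, with two derivatives. The product of the remaining factors is bounded with two derivatives, uniformly in $j$, since $|P|\le1$ and $\sum n^{-l}<\infty$. By (\ref{crit}), $\|\mathcal K^jz\|\le Cn^{-j}\|z\|$ for $j\ge4$. Thus $\|(1-\mathcal K)^{-1}\|\le C$.

No constant so far depends on $\epsilon$ or $\delta$. Choose $\epsilon=C_2\delta$ with $C_2$ large, and then $\delta_0$ small. The map $z\mapsto(1-\mathcal K)^{-1}[\mathcal N(d_1+z)-\mathcal Kz]$ is now a contraction of the ball $\|z\|\le\epsilon$. Its fixed point solves (\ref{fix}) and satisfies $\|z\|\le C(\delta+\epsilon^2)$. For $w=\epsilon'W+d_1+z$ we have $w(0)=1-e^{-\epsilon}$ and
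\be
\check w\ge\big[\epsilon/C-C(\delta+\epsilon^2)\big]\,\omega_1\ge0\ .
\ee
So $\check q$ and $\check w$ define the required ensemble. The characteristic function $q+w$ of $\sigma$ obeys $|1-q-w|\le C\delta(t+t^2)$. The standard inequality $\Prob(|\sigma|>L)\le L\int_0^{2/L}|1-q-w|\,dt$ then gives (\ref{tail}), and the lemma is proved.

\section*{Applications}

\emph{The extremal ensemble.}
To prove (II) we need (\ref{H2}) with $\delta=O(N^{-1/2})$, although the two densities differ by an amount of order one near the edges. We arrange for this difference to have the right sign, by making the ring of the product slightly wider than that of the power.

Let $H$ be a GUE matrix with weight $e^{-N\Tr H^2/2}$, and let $\Gamma$ be diagonal with entries $\gamma_k=(N+1-2k)/(2N)$. If $\log h^2=\tau\Gamma+\sqrt\tau H$ with $\tau>0$, then $\eta_k$ is Gaussian with mean $\tau\gamma_k$ and variance $\tau/N$ (see Appendix A).

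We make the width $\tau$ random. Let $\xi$ be the skew stable variable with $\E e^{it\xi}=\exp(-t-\frac{2i}\pi t\log t)$ for $t>0$. It satisfies $\Prob(|\xi|>s)\le C/s$, and $\bar\xi$ has the law of $\xi+\frac2\pi\log n$. Let $c=\Lambda/\sqrt N$, where $\Lambda\ge1$ will depend only on $n$. Put $\tau=1+c\xi$ if $|c\xi|\le1/2$, and $\tau=1$ otherwise. Then the laws of
\be
\label{shift}
\bar\tau\qquad\mbox{and}\qquad\tau'=\tau+\frac{2c}\pi\log n
\ee
differ by $O(c)$ in total variation. Our starting ensemble is
\be
\label{base}
\log h^2=\tau\Gamma+\sqrt\tau\,H+\sqrt{(2-\tau)/N}\,\zeta+\sigma_0\ ,
\ee
where $\zeta$ is a standard Gaussian number, $\sigma_0$ has density $\omega_c$, and $\xi,H,\zeta,\sigma_0$ are independent.

The first bound in (\ref{H1}) is clear. Let $\gamma$ be uniform on $\{\gamma_k\}$. Then $f_j(t/j)$ is the characteristic function of
\be
\label{sum}
\tau_j\gamma+\sigma_0+\zeta_j\ ,
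\ee
where $\tau_j$ is the mean of $j$ copies of $\tau$, and $\zeta_j$ is an independent centered Gaussian of variance $2/(jN)$.

Couple $\gamma$, within distance $1/N$, to a variable $\gamma^*$ uniform on $[-\frac12,\frac12]$. With $\gamma^*$ in place of $\gamma$, and any fixed number in $[\frac12,2]$ in place of $\tau_j$, the variable (\ref{sum}) has density at most $C\omega_1$. Its characteristic function is $O(1/(1+t))$, with two derivatives. Returning to $\gamma$ multiplies the density by $1+O(1/(Nc))$, since $|\omega_c'|\le\omega_c/c$. It changes the characteristic function and its two derivatives by $O((1+t)e^{-ct}/N)$. As $Nc^2\ge1$, this proves (\ref{H1}) with $B=B(n)$.

The same estimates show that replacing $\gamma$ by $\gamma^*$, and then $\tau_n$ by $\tau'$, changes $d$ by $O(c)$ in the strong norm. Since $1/\tau'=1/\tau+O(c)$, we find
\be
\label{dens}
\check d(s)=\E\,\frac1\tau\Big\{\Prob\big(|s-\sigma_0-\zeta_n|\le\tfrac{\tau'}2\,\big|\,\tau\big)
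-\Prob\big(|s-\sigma_0-\zeta_1|\le\tfrac\tau2\,\big|\,\tau\big)\Big\}+O(c)\,\omega_1(s)\ .
\ee
Put $\Omega(s)=c\,[\omega_c(s-\tau/2)+\omega_c(s+\tau/2)]$, and recall that
\be
\label{peetre}
\omega_c(s-y)\le2(1+y^2/c^2)\,\omega_c(s)\ .
\ee
Without the two Gaussians, the expression in braces is the Cauchy measure of two intervals of length $(c/\pi)\log n$. By (\ref{peetre}) it lies between $\Omega/C$ and $C\Omega$. The Gaussians have standard deviation $O(c/\Lambda)$, so by (\ref{peetre}) they change it by at most $C\Omega/\Lambda$. Here $C$ depends only on $n$. We fix $\Lambda$ so large that the expression lies between $0$ and $C\Omega$. Then $\check d\ge-Cc\,\omega_1$ and $|\check d|*\omega_1\le Cc\,\omega_1$.

It remains to bound $d''$. After the two replacements,
\be
d(t)=e^{-ct}\big[e^{-t^2/(nN)}\,\E e^{it\tau'\gamma^*}-e^{-t^2/N}\,\E e^{it\tau\gamma^*}\big]\ .
\ee
The functions $e^{-ct}(1-e^{-t^2/(jN)})$ are $O(c(1+t))$ with two derivatives, and the expectations are $O(1/(1+t))$ with two derivatives. Dropping the Gaussian factors thus changes $d''$ by $O(c)$. The laws of $\tau'\gamma^*$ and $\tau\gamma^*$ are supported in $[-1,1]$ and differ by $O(c)$ in total variation. Hence $d''=O(c)$, and (\ref{H2}) holds with $\delta=Cc$.

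Finally we condition on $\|H\|\le3$, an event whose complement has probability at most $Ce^{-N/C}$ \cite{agz}. By the Cauchy-Schwarz inequality, this changes each $g_k$ by $e^{-ct}$ times a function that is exponentially small in $N$, with three derivatives. By (\ref{crit}), conditions (\ref{H1}) and (\ref{H2}) survive. The correction lemma now gives an ensemble with $D_n=0$.

In this ensemble $\log h^2$ is a scalar $S$ plus a matrix of norm less than $5$. Hence $\|h^2\|\le e^{10}m$ and $\log m\le S+5$. By (\ref{tail}) and (\ref{base}), $\Prob(|S|>L)\le Cc/L$ for $L\ge1$, which gives (\ref{upper}). As $N\to\infty$, the scalar alternative in the lemma has vanishing probability, and $S\to0$, $\tau\to1$ in probability. The spectrum of $\log h^2$ therefore converges to the free convolution of the semicircle law with the uniform law on $[-\frac12,\frac12]$ \cite{agz}. In particular $m$ and $v$ converge in probability to positive absolute constants. For an absolute $K_0\ge e^{10}$, the probability in (\ref{reg}) thus tends to one. This proves (II).

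\medskip
\emph{Prescribed singular values.}
For (IV), let $h$ be deterministic with $\|h\|,\|h^{-1}\|\le K$. The number $e^{\eta_k}$ is the minimum of the quadratic form $A$ over vectors whose $k$-th coordinate is $1$ and whose later coordinates vanish. It is monotone and homogeneous in $A$, so $\eta_k$ is a $2K^4$-Lipschitz function of $u$. Concentration on the unitary group \cite{agz} gives ${\rm Var}\,\eta_k\le C/N$.

Multiply $h^2$ by $e^{\sigma_0}$, where $\sigma_0$ is an independent Cauchy variable of fixed width $c$. The factor $e^{-ct}$ and (\ref{crit}) give (\ref{H1}) with $B=B(n,K,c)$. In terms of the original pivots, the defect is
\be
d(t)=e^{-ct}\,\frac1N\sum_k\big(\E e^{it\bar\eta_k}-\E e^{it\eta_k}\big)\ .
\ee
The variance bound and (\ref{crit}) give $\|d\|\le C(n,K,c)N^{-1/2}$. For each $c$ the correction lemma therefore applies for all large $N$, with $\epsilon$ and the right hand side of (\ref{tail}) tending to zero. Letting $c\to0$ sufficiently slowly with $N$ proves (IV).

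\medskip
\emph{All $n$ at once.}
For (V) we make every pivot a Cauchy variable. A mean of independent copies of a Cauchy variable has the law of one copy, so (\ref{piv}) will then give (\ref{arctan}). The difficulty is that a single scalar $\sigma$ has to adjust $N$ distributions. In this proof, constants may depend on the ensemble.

Let $y_1>\dots>y_N$ be the eigenvalues of $\log h^2$, and let $g_k(t,y)=\E[e^{it\eta_k}|y]$. Define a column vector $\Phi(t,y)$ by
\be
\Phi_1=g_1\ ,\qquad
\Phi_k=\E\Big[\int_{\eta_1}^{\eta_k}e^{its}ds\ \Big|\ y\Big]\quad(k\ge2)\ .
\ee
Then $g_k=\Phi_1+it\Phi_k$ for $k\ge2$. Let $\Phi^0(t)$ be the same vector with the constants $\mu_k$ in place of the $\eta_k$. Note that $\Phi^0(0)=\E\Phi(0,y)$. Choose a compact set $\mathcal S$ of positive probability in the open chamber $y_1>\dots>y_N$, and put
\be
G(t)=\E\big[1_{\mathcal S}(y)\,\Phi\Phi^\dagger\big]\ .
\ee
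We claim that $G(t)$ is invertible for all $t\ge0$, and that its inverse grows at most polynomially.

The $\Phi_k$ are real analytic in $y$, and $y$ has a density. For invertibility it is therefore enough to show that they are linearly independent on the whole chamber.

Consider first $t=0$. Taking $h$ diagonal, the Cauchy-Binet formula gives
\be
|\det u_{[k]}|^2\le e^{-y_1-\dots-y_k}\det A_{[k]}\le1\ .
\ee
As $\log|\det u_{[k]}|$ is integrable \cite{re}, $\E[\eta_k|y]-y_k$ is bounded on the chamber. The functions $\Phi_1=1$ and $\Phi_k=y_k-y_1+O(1)$ are thus independent.

For $t>0$, formula (\ref{GN}) of Appendix A, expanded along the $k$-th column, reads
\be
\label{exp}
\ell_k(t)\,g_k(t,y)=\sum_jQ_{kj}(y)\,e^{ity_j}\ ,\qquad
\ell_k(t)=\prod_{l\ne k}\Big(1+\frac{it}{l-k}\Big)\ne0\ .
\ee
Here $Q_{kj}=V_{jk}(V^{-1})_{kj}$ and $V_{jk}=e^{(N-k)y_j}$. When all gaps $y_j-y_{j+1}$ tend to infinity, the identity permutation dominates $\det V$, so $Q$ tends to the identity matrix. Along such a sequence the phases $e^{ity_j}$ can be held at arbitrary values. Hence the $g_k$ are independent, and so are the $\Phi_k$.

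As $t\to\infty$, the Riemann-Lebesgue lemma shows that the Gram matrix of the functions (\ref{exp}) on $\mathcal S$ tends to $\E[1_{\mathcal S}QQ^T]$. This is positive definite, since $\det Q$ is analytic on the chamber and not identically zero. The functions (\ref{exp}) arise from $\Phi$ through an invertible matrix whose entries are polynomials in $t$. Together with the continuity of $G$, this proves the claim.

Now put
\be
b(t,y)=1_{\mathcal S}(y)\ \Phi(t,y)^\dagger\,G(t)^{-1}\big[\Phi^0(t)-\E\Phi(t,\cdot)\big]\ .
\ee
Then $\E[(1+b)\Phi]=\Phi^0$, and hence
\be
\label{match}
\E\big[(1+b(t,y))\,g_k(t,y)\big]=e^{it\mu_k}\qquad\mbox{for all }k\ .
\ee
We have $b(0,y)=0$. By the claim and the third moment assumption, $b$ and its first two $t$-derivatives are at most $C(1+t)^C$, uniformly in $y$. For the function $e^{-ct}b(t,y)$, the bracket in (\ref{four}) is therefore $O(1/c)$ as $c\to\infty$. For large $c$ it is less than one, and then $e^{-ct}(1+b(t,y))$ is the characteristic function of a probability density. We take this density as the conditional law of $\sigma$ given $h$, with $u$ independent of both. By (\ref{match}), the new pivot $\sigma+\eta_k$ has characteristic function $e^{-ct+it\mu_k}$. This proves (V).

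\section*{Optimal finite size effects}

It remains to deduce (III). We begin with the lower bounds. For $p=\infty$ take $L=K$ in (\ref{lower}). For $1<p<\infty$, Markov's inequality gives $\Prob(\log m>L)\le(K/L)^p$. This is at most half of the right hand side of (\ref{lower}) when $L$ is a large multiple of $N^{1/(2p-2)}$. Hence $D_n\ge N^{-p/(2p-2)}/C$.

For $p=1$, inequality (\ref{lower}) shows that $\Prob(\log m>L)\ge1/(2CL\sqrt N)$ whenever $1\le L\le1/(2CD_n\sqrt N)$. The integral of this probability over $L$ is at most $K$, so $D_n\ge e^{-C'\sqrt N}$.

For the upper bounds, condition the ensemble of (II) on $\log m\le L$, where $L\ge6$. For large $N$ it remains $K_0$-regular, and
\be
D_n\le\frac C{L\sqrt N}\ ,\qquad
\E(\log^+m)^p\le6^p+\frac{Cp}{\sqrt N}\int_6^Ls^{p-2}\,ds\ .
\ee
Let $\theta$ be a small constant. We take $L=6$ for $p=\infty$, $L=\theta N^{1/(2p-2)}$ for $1<p<\infty$, and $L=e^{\theta\sqrt N}$ for $p=1$. For $p<1$ the integral converges at infinity, and no conditioning is needed. In each case $\|\log^+m\|_{L^p}\le7\le K$, and (\ref{rates}) follows.

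\section*{Discussion}

For regular ensembles of bounded norm, the relation of \cite{bns} cannot hold with an error of smaller order than $N^{-1/2}$, whatever the correlations between the singular values. The Haar factor alone smears the edge on this scale, and independent factors average the smearing while a power does not. Rare large values of the overall scale can compensate for this. Inequality (\ref{lower}) says how frequent they must be, and (II) shows that this frequency suffices.

The Cauchy laws in (V) are forced. Suppose that $D_n=0$ for all $n$, that is, $\sum_kg_k(t)^n=\sum_kg_k(nt)$. The multisets $\{g_k(t)\}$ and $\{g_k(t/2)^2\}$ then have the same power sums, so they coincide. Taking logarithms on a small interval $[0,t_0]$, we find constants $z_k$ with ${\rm Re}\,z_k\ge0$ such that $\{g_k(t)\}=\{e^{-z_kt}\}$ at all points $t=2^{-j}t_0$. Hence $\sum_kg_k(t)=\sum_ke^{-z_kt}$ at all positive integer multiples of these points, and by continuity for all $t\ge0$. The mean law of $\log|\lambda|^2$ over the eigenvalues $\lambda$ is thus an average of $N$ Cauchy laws, possibly of zero width.

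Our results concern mean distributions and unitary ensembles. We do not know whether a self-averaging ensemble with a non-degenerate ring can be exact for all $n$ at once. We also leave open the isotropic orthogonal ensembles, to which (\ref{piv}) does not apply.

\section*{Appendix A}

Here we recall the facts about pivots used above. Write $x=u_0R$ with $u_0$ unitary and $R$ upper triangular with positive diagonal, so that $R_{kk}^2=e^{\eta_k}$. The unordered set of eigenvalue moduli of $x$ has the law of the unordered set $\{R_{kk}\}$. For Girko-Ginibre matrices this is Kostlan's theorem \cite{ko}. The general case is implicit in Section 2.1 of \cite{kk1}, and we repeat the argument.

Conjugating each $h_i$ by an independent Haar matrix changes none of the laws in question. We may therefore assume that $x$ is invariant under both left and right unitary multiplication. Suppose first that it has a density $\varrho$, and let
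\be
I(\lambda)=\int\varrho\big({\rm diag}(\lambda)+T\big)\,dT\ ,
\ee
where $T$ runs over strictly upper triangular matrices. By the Schur decomposition, the randomly ordered eigenvalues have density proportional to $I(\lambda)\prod_{k<l}|\lambda_k-\lambda_l|^2$. So $I$ is symmetric, and by invariance it depends only on $r_k=|\lambda_k|$. Integrating over the phases leaves the symmetrization of
\be
I(r)\prod_kr_k^{2(N-k)+1}\ .
\ee
Up to normalization this is the density of $(R_{11},\dots,R_{NN})$, because the product is the Jacobian of the QR decomposition. If $x$ has no density, add a small multiple of an independent Girko-Ginibre matrix and let the multiple tend to zero. Both sets depend continuously on an invertible matrix.

Pivots add under independent products \cite{ne}. Indeed, write $x_2=u_2R_2$. Then $x_1u_2=u_1R_1$ is a copy of $x_1$ independent of $x_2$, and $x_1x_2=u_1R_1R_2$. By induction the pivots of $X_n$ have the law of $(n\bar\eta_k)$, and (\ref{piv}) follows.

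If $\log h^2$ has distinct eigenvalues $y_j$, the Gelfand-Naimark formula for the spherical function (see \cite{kk1}) states that, for imaginary $s_k$,
\be
\label{GN}
\E\big[e^{\sum_ks_k\eta_k}\,\big|\,y\big]
=\frac{\det\big(e^{(N-k+s_k)y_j}\big)_{j,k}}{\det\big(e^{(N-k)y_j}\big)_{j,k}}\
\prod_{k<l}\frac{l-k}{l-k+s_k-s_l}\ .
\ee
The matrix $M=\tau\Gamma+\sqrt\tau H$ has weight $\exp(-\frac N{2\tau}\Tr M^2+N\Tr\Gamma M)$, and $N\gamma_k$ differs from $N-k$ by a constant. By the Harish-Chandra-Itzykson-Zuber formula, the conditional expectation of $e^{\sum s_kM_{kk}}$ given the eigenvalues $y$ of $M$ is also the right hand side of (\ref{GN}). For $h^2=e^M$ the pivots therefore have the law of the diagonal of $M$. This is the log-normal ensemble of \cite{kk2}. The correspondence with tilted Hermitian matrices is discussed in \cite{rv}.

\section*{Appendix B}

We prove (\ref{e1})--(\ref{e3}). By scaling assume $m=1$, and put $\varepsilon=N^{-2/5}$. A $1$-Lipschitz function on the unit sphere of $\mathbb C^N$ deviates from its mean by more than $s$ with probability at most $2e^{-Ns^2/C}$. We apply this to the quadratic forms of $h^2$ and $h^4$. For the block $A_{[j]}$ we take a union bound over a $\frac14$-net of the unit sphere of $\mathbb C^j$, which needs at most $9^{2j}$ points. This gives, for all $j$ and $k$,
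\be
A_{kk}=1+O(\varepsilon)\ ,\qquad (A^2)_{kk}=1+v+O(\varepsilon)\ ,\qquad
\|A_{[j]}-1\|=O\big(\sqrt{j/N}+\varepsilon\big)\ ,
\ee
outside an event of probability $CN^2e^{-N^{1/5}/C}$. The first estimate is (\ref{e1}).

The $k$-th column of $A$, without its diagonal entry, has squared length $(A^2)_{kk}-A_{kk}^2=v+O(\varepsilon)$. Its law is invariant under $U(N-1)$. For $j\le k$, let $\beta$ consist of its first $j-1$ entries. Concentration on the sphere gives
\be
|\beta|^2=(v+O(\varepsilon))\big(\sqrt{j/N}+O(\varepsilon)\big)^2
\ee
for all such $j$ and $k$, outside another event of the same probability.

Let $j/N\le\kappa_0$ with $\kappa_0$ small. Since $\varepsilon\sqrt{j/N}\le(j/N)^{3/2}+\varepsilon^{3/2}$, we obtain
\be
\label{schur}
\log\big(A_{kk}-\beta^\dagger A_{[j-1]}^{-1}\beta\big)
=Y_k-v\,\frac jN+O\big((j/N)^{3/2}+N^{-3/5}\big)\ .
\ee
The argument of the logarithm is the squared distance from the $k$-th column of $x$ to the span of the first $j-1$ columns. The left hand side therefore equals $\eta_k$ for $j=k$, which is (\ref{e2}), and is at least $\eta_k$ for $j\le k$.

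If $v\ge1/(2K)$, choose $\kappa_1\le\kappa_0$ so small that the term $O((j/N)^{3/2})$ in (\ref{schur}) is at most $vj/(2N)$ for $j\le\kappa_1N$. Taking $j=\min(k,\lfloor\kappa_1N\rfloor)$ gives (\ref{e3}).

\end{document}
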